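\documentclass[12pt,onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\dd}{\mathbf d}
\newcommand{\one}{\mathbf 1}

\title{\LARGE\bf Degree Sequences and the Worst-Case Convergence Time of Consensus Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study equal-neighbor consensus on undirected $B$-connected graph sequences with self-loops, in which each node $i$ is at all times either isolated or of a fixed degree $d_i$. Olshevsky and Tsitsiklis showed that $n$ nodes reach accuracy $\epsilon$ in time $B+4n^3B\ln(2n/\epsilon)$. We prove the bound $B+5(\sum_i d_i)(\sum_i 1/d_i)B\ln(2/\epsilon)$, which is quadratic in $n$ whenever the degrees are comparable. For $B\ge 2n$ and $\epsilon\le 1/2$, it is optimal up to a constant factor for every feasible degree sequence whose maximum is at most a small multiple of $n/\ln n$. Over all degree sequences and for every $B$, we prove the bound $(1/54+o(1))n^3B\ln(7/\epsilon)$, in which $1/54$ cannot be lowered. The first bound extends to degrees that change, at an additive cost proportional to their total variation.
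\end{abstract}

\section{Introduction}

In a consensus algorithm, the agents of a network approach a common value by repeatedly averaging with their neighbors. Such iterations need no central coordination and keep working while links come and go. For this reason they appear inside many methods for distributed optimization and control \cite{TBA86,JLM03,NOR18}, whose speed then depends on the time needed for agreement.

When agents weight their neighbors equally, this time can be exponential in the size of the network. Olshevsky and Tsitsiklis \cite{OT13} proved that it is polynomial if each node has the same degree whenever it is not isolated. Sharper estimates are available when the network is connected at every step, but they rest on paths or hitting times in the individual graphs. They do not apply when connectivity holds only over a window of time.

In this paper we obtain sharp estimates under the hypotheses of \cite{OT13}. We bound the convergence time in terms of the sum of the degrees times the sum of their reciprocals, and show that for long windows this is the right order for a broad class of degree sequences. We also find the leading constant of the worst-case convergence rate.

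\subsection{Model, notation, and background}

All graphs are undirected, have node set $\{1,\ldots,n\}$ with $n\ge2$, and have a self-loop at each node. For a sequence $G(0),G(1),\ldots$, let $N_i(t)$ be the set of neighbors of $i$ in $G(t)$, including $i$. The degree of $i$ is $|N_i(t)|$, and $i$ is \emph{active} if its degree exceeds one. The algorithm is
\begin{equation}\label{eq:update}
x_i(t+1)=\frac1{|N_i(t)|}\sum_{j\in N_i(t)}x_j(t),
\end{equation}
or $x(t+1)=A(t)x(t)$ in matrix form. The spread $S(x)=\max_ix_i-\min_ix_i$ never increases under \eqref{eq:update}.

A \emph{window} is a set of times $\{kB,\ldots,(k+1)B-1\}$. The sequence is \emph{$B$-connected} if the graphs of each window have a connected union. Given a degree vector $\dd\in\{2,\ldots,n\}^n$, a graph is \emph{admissible} if each node $i$ has degree $1$ or $d_i$. We call $\dd$ \emph{feasible} if a $B$-connected sequence of admissible graphs exists for some $B$. We write $d_{\max}$ and $d_{\min}$ for the extreme entries of $\dd$, and set
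\[
M=\sum_{i=1}^n d_i,\qquad H=\sum_{i=1}^n\frac1{d_i},\qquad R=\min\Big\{\frac n2,\,10H\Big\}.
\]

For $0<\epsilon<1$, let $T(\dd,B,\epsilon)$ be the least $t\ge0$ such that $S(x(t))\le\epsilon S(x(0))$ for every $x(0)$ and every $B$-connected sequence of admissible graphs. The main theorem of \cite{OT13} gives the convergence time
\begin{equation}\label{eq:old}
B+4n^3B\ln(2n/\epsilon),
\end{equation}
and its proof yields $T(\dd,B,\epsilon)=O(n^2d_{\max}B\ln(2n/\epsilon))$.

\subsection{Our results}

Our first result describes the dependence on the degree vector.

\begin{theorem}\label{thm:main}
(a) For every $\dd$, every $B\ge1$, and every $\epsilon\in(0,1)$,
\[
T(\dd,B,\epsilon)\le B+\tfrac12RMB\ln(2/\epsilon)\le B+5MHB\ln(2/\epsilon).
\]
(b) There is an absolute constant $c>0$ with the following property. If $\dd$ is feasible, $d_{\max}\le cn/\ln n$, $B\ge2n$, and $\epsilon\le1/2$, then
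\[
T(\dd,B,\epsilon)\ge cMHB\ln(1/\epsilon).
\]
\end{theorem}

The first bound in (a) is at most $B+\frac14n^3B\ln(2/\epsilon)$, so it improves on \eqref{eq:old} for all values of the parameters. Moreover, $MH\le n^2d_{\max}/d_{\min}$. For comparable degrees and fixed $\epsilon$, the time is therefore $O(n^2B)$, in place of $O(n^3B\ln n)$.

Our second result gives the leading constant under a bound $D$ on the degrees. For $2\le D\le n$, define
\begin{equation}\label{eq:tau}
\tau=\tau(n,D)=\max_{0\le a\le n/2}\tfrac12(n-2a)\,a\min\{a,D\}=
\begin{cases}
n^2D/16,& D\le n/4,\\
D^2(n-2D)/2,& n/4\le D\le n/3,\\
n^3/54,& D\ge n/3.
\end{cases}
\end{equation}
The maximum is attained at $a=n/4$, $D$, and $n/3$, respectively. Taking $a=n/3$ shows that $\tau\ge n^2D/54$ in all cases.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $C$ such that, for all $2\le D\le n$, $B\ge1$, and $\epsilon\in(0,1)$,
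\[
\max_{\dd:\,d_{\max}\le D}T(\dd,B,\epsilon)\le(1+CD^{-1/9})\,\tau B\ln(7/\epsilon).
\]
If $\epsilon\le1/2$, the same maximum is at least $(1-C/D)\,\tau B\ln(1/\epsilon)$.
\end{theorem}

With $D=n$, the worst-case coefficient of $\ln(1/\epsilon)$ is thus $(1/54+o(1))n^3B$, uniformly in $B$. The two bounds have ratio tending to one as $D\to\infty$ and $\epsilon\to0$. We do not claim that the $7$ inside the logarithm is optimal.

Finally, the degrees need not be constant.

\begin{theorem}\label{thm:fluct}
Consider any $B$-connected sequence, a positive integer $K$, and degree vectors $\dd^0,\ldots,\dd^{KB}$ such that $G(t)$ is admissible for $\dd^t$ when $t<KB$. Let $M$ and $R$ denote the largest values of these quantities over the vectors $\dd^t$, and let $F=\sum_{t<KB}\|\dd^{t+1}-\dd^t\|_1$. If $\epsilon\in(0,1)$ and
\[
K\ge\tfrac12RM\ln(2/\epsilon)+(R+1)F,
\]
then $S(x(KB))\le\epsilon S(x(0))$ for every $x(0)$.
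\end{theorem}

Sections \ref{sec:main} and \ref{sec:sharp} contain the upper bounds. Section \ref{sec:markov} restates them for random walks, and Section \ref{sec:lower} contains the lower bounds.

\subsection{Previous work}

We discuss only the results nearest to ours. For a fixed graph, the cubic order goes back to Landau and Odlyzko \cite{LO81}. Aksoy, Chung, Tait, and Tobin \cite{ACTT18} proved the conjecture of Aldous and Fill that the largest relaxation time of a connected graph is $(1+o(1))n^3/54$. Our example for Theorem \ref{thm:sharp} is of the type used in these two papers, and the optimization in \eqref{eq:tau} parallels the last step of \cite{ACTT18}. The product $MH$ appears in the work of Coppersmith, Feige, and Shearer \cite{CFS96}, where it bounds the cover time of a fixed graph up to a constant factor.

For time-varying graphs that are connected at every step, polynomial bounds were given by Chazelle \cite{Ch11} and refined by Charron-Bost \cite{CB20}. Sauerwald and Zanetti \cite{SZ19} proved that lazy walks on such sequences with a common stationary distribution mix in time $O(n^3)$, and in time $O(n^2)$ if the graphs are regular. Shimizu and Shiraga \cite{SS23} bounded this mixing time by a multiple of the largest hitting time of an individual graph. Combined with \cite{CFS96}, their theorem already gives the order of Theorem \ref{thm:main}(a) for lazy walks with $B=1$. Quadratic bounds are also known for Metropolis weights \cite{NOR18,CB20}, which in general define a different iteration.

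Less is known when the individual graphs are disconnected. Reference \cite{NOOT09} treats doubly stochastic matrices. The bound in \cite{SZ19} for disconnected graphs is quadratic in the window length, and the $s$-energy bounds of \cite{CK24} for reversible systems are exponential in the number of components. To our knowledge, the estimate of \cite{OT13} has remained the best one for general degrees and general $B$.

From \cite{NOOT09,OT13} we take the quadratic Lyapunov function, the decomposition of its decrease, and the device of sorting the values and waiting until each cut is first crossed. The new steps are an estimate for neighboring cuts that has the optimal constant (Lemma \ref{lem:gaps}), and two lemmas relating the degrees in a set to what that set loses over an entire window (Lemmas \ref{lem:small} and \ref{lem:size}).

\section{Proof of Theorems \ref{thm:main}(a) and \ref{thm:fluct}}\label{sec:main}

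We first study a single window. Fix $\dd$ and admissible graphs $G(0),\ldots,G(B-1)$ with a connected union, and let $P=A(B-1)\cdots A(0)$. For distinct neighbors $i,j$ we have $d_i[A(t)]_{ij}=1=d_j[A(t)]_{ji}$. Hence $A(t)$ is self-adjoint for the inner product $\langle x,y\rangle=\sum_id_ix_iy_i$, and $\dd^TA(t)=\dd^T$. Define
\[
V(x)=\min_{z\in\mathbb R}\sum_id_i(x_i-z)^2=\sum_id_ix_i^2-\frac{(\dd^Tx)^2}{M},\qquad E(x)=V(x)-V(Px).
\]
Choosing $z$ midway between the extreme entries of $x$ gives $V(x)\le MS(x)^2/4$.

If $Q$ is stochastic and $\dd^TQ=\dd^T$, then the usual formulas for a variance, applied to each row, give
\begin{equation}\label{eq:var}
V(x)-V(Qx)=\sum_id_i\sum_jQ_{ij}\big(x_j-[Qx]_i\big)^2=\sum_{j<k}\Big(\sum_id_iQ_{ij}Q_{ik}\Big)(x_j-x_k)^2.
\end{equation}
We use this identity in two ways. First, let $x(0)=x$, and let $r_i(t)$ be the difference between the largest and smallest of the values $x_j(t)$, $j\in N_i(t)$. Take $Q=A(t)$, keep only the terms of these two extreme values in the middle expression, and sum over the window. This gives
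\begin{equation}\label{eq:range}
E(x)\ge\frac12\sum_{t=0}^{B-1}\sum_{i=1}^nr_i(t)^2.
\end{equation}

Second, taking $Q=P$ gives $E(x)=\sum_{j<k}q_{jk}(x_j-x_k)^2$, with symmetric weights $q_{jk}\ge0$ that do not depend on $x$. For a set $U$ with indicator vector $\one_U$, put
\[
W(U)=E(\one_U)=\sum_{j\in U,\ k\notin U}q_{jk}.
\]

When a vector $x$ is given, we label the nodes so that $x_1\le\cdots\le x_n$. We write $g_l=x_{l+1}-x_l$ for $1\le l<n$, and $g_0=g_n=0$. \emph{Cut $l$} separates $U_l=\{1,\ldots,l\}$ from its complement, and $W_l=W(U_l)$, so that $W_0=W_n=0$. Since $(x_k-x_j)^2\ge\sum_{j\le l<k}g_l^2$ and the weights are nonnegative,
\begin{equation}\label{eq:cuts}
E(x)\ge\sum_{l=1}^{n-1}W_lg_l^2,\qquad\qquad W(U_m\setminus U_l)\le W_l+W_m\quad(0\le l<m\le n).
\end{equation}

It is shown in \cite{OT13} that $E(x)\ge\frac12\sum_lg_l^2$. Our first lemma gains a factor of almost four when there are many equal gaps.

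\begin{lemma}\label{lem:gaps}
For every $x$,
\[
E(x)\ge\frac12\sum_{i=1}^n(g_{i-1}+g_i)^2=\sum_{l=1}^{n-1}g_l^2+\sum_{l=2}^{n-1}g_{l-1}g_l.
\]
In particular, $W(U)\ge1$ for every nonempty proper subset $U$.
\end{lemma}

\begin{IEEEproof}
For $1\le l<n$, let $t_l$ be the first time at which an edge crosses cut $l$. Up to that time, the largest value in $U_l$ cannot rise and the smallest value outside $U_l$ cannot fall. Thus the interval
\[
I_l=\Big[\max_{j\le l}x_j(t_l),\ \min_{j>l}x_j(t_l)\Big]
\]
has length $h_l\ge g_l$.

Suppose that $t_{l-1}<t_l$. Then node $l$ is isolated before time $t_{l-1}$. It is active at that time, because an edge that crosses cut $l-1$ but not cut $l$ must end at $l$. In that step, each active node of $U_l$ averages two or more values from $U_l$. These are all at most $x_{l-1}$, except for the value $x_l$ of node $l$. The inactive nodes of $U_l$ have values at most $x_{l-1}$. After the step, all values in $U_l$ are therefore at most $x_l-g_{l-1}/2$, and this remains so through time $t_l$.

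Symmetrically, if $t_{l+1}<t_l$, then the values outside $U_l$ at time $t_l$ are at least $x_{l+1}+g_{l+1}/2$. Let $J_l$ be the set of cuts $m=l\pm1$ with $1\le m<n$ and $t_m<t_l$. We have shown that $h_l\ge g_l+\frac12\sum_{m\in J_l}g_m$, and so
\begin{equation}\label{eq:widen}
h_l^2\ge g_l^2+\sum_{m\in J_l}g_lg_m.
\end{equation}

Now fix $t$ and consider the cuts with $t_l=t$. Their intervals have disjoint interiors, since for $l<m$ the value $x_m(t)$ lies between $I_l$ and $I_m$. Say that node $i$ \emph{spans} such a cut if $N_i(t)$ meets both sides of it. Then $r_i(t)$ is at least the sum of $h_l$ over the cuts spanned by $i$.

Each of these cuts is spanned by both endpoints of a crossing edge. Furthermore, if $t_{l-1}=t_l=t$, then some node spans both cuts: either one edge crosses both, or node $l$ has a neighbor on each side. Expanding the squares gives
\[
\frac12\sum_ir_i(t)^2\ge\sum_{l:\,t_l=t}h_l^2+\sum_{l:\,t_{l-1}=t_l=t}g_{l-1}g_l.
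\]
Sum over $t$ and use \eqref{eq:range}. The product $g_{l-1}g_l$ is supplied by the last sum if $t_{l-1}=t_l$, and by \eqref{eq:widen} otherwise. This proves the inequality. The final assertion is the case $x=\one_U$.
\end{IEEEproof}

The next two lemmas show that few cuts can have small weight when the degrees are large.

\begin{lemma}\label{lem:small}
If $U$ is nonempty and $\sum_{i\in U}1/d_i\le1/2$, then some $i\in U$ has $d_i\le4W(U)$.
\end{lemma}

\begin{IEEEproof}
Start from $\one_U$, and let $t$ be the first time at which a node of $U$ is active. Then $x(t)=\one_U$. Let $U'$ be the set of nodes of $U$ that are active at time $t$. By the hypothesis, some $i\in U'$ has $d_i\ge2|U'|$. All neighbors of $i$ are active, so at least $d_i/2$ of them lie outside $U$. Each such neighbor $j$ has $r_j(t)=1$, and \eqref{eq:range} gives $W(U)\ge d_i/4$.
\end{IEEEproof}

\begin{lemma}\label{lem:harm}
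For any labeling of the nodes, $\sum_{l=1}^{n-1}1/W_l\le10H$.
\end{lemma}

\begin{IEEEproof}
Let $m(w)$ be the number of $l\in\{1,\ldots,n-1\}$ with $W_l\le w$. These cuts divide the nodes into $m(w)+1$ segments, and each segment $U$ has $W(U)\le2w$ by \eqref{eq:cuts}. At most $2H$ segments satisfy $\sum_{i\in U}1/d_i>1/2$. By Lemma \ref{lem:small}, each of the others contains a node with $d_i\le8w$. Hence $m(w)\le2H+|\{i:d_i\le8w\}|$. Since every $W_l$ is at least one,
\[
\sum_{l=1}^{n-1}\frac1{W_l}=\int_1^\infty\frac{m(w)}{w^2}\,dw\le2H+\sum_i\int_{d_i/8}^\infty\frac{dw}{w^2}=10H.
\]
\end{IEEEproof}

\begin{corollary}\label{cor:res}
For every $x$, we have $E(x)\ge S(x)^2/R$.
\end{corollary}

\begin{IEEEproof}
Since $\sum_i(g_{i-1}+g_i)=2S(x)$, Lemma \ref{lem:gaps} and the Cauchy--Schwarz inequality give $E(x)\ge2S(x)^2/n$. Also, by \eqref{eq:cuts} and Lemma \ref{lem:harm},
\[
S(x)^2\le\Big(\sum_l1/W_l\Big)\Big(\sum_lW_lg_l^2\Big)\le10HE(x).
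\]
\end{IEEEproof}

To pass from one window to many without losing a factor of $\ln n$, we follow $V$ and $S$ together.

\begin{IEEEproof}[Proof of Theorem \ref{thm:fluct}]
Let $V_t$ be the function $V$ formed from $\dd^t$. Put $v_k=V_{kB}(x(kB))$ and $s_k=S(x(kB))$. We may assume that $s_0=1$. Suppose, for a contradiction, that $s_K>\epsilon$.

By \eqref{eq:var}, $V_t(x(t+1))\le V_t(x(t))$. The minimizer in the definition of $V_t(y)$ lies between the extreme entries of $y$, so
\[
V_{t+1}(y)\le V_t(y)+\|\dd^{t+1}-\dd^t\|_1S(y)^2.
\]
Let $F_k$ be the part of $F$ contributed by the times $kB\le t<(k+1)B$. It follows that $v_{k+1}-v_k\le F_ks_k^2$. If $F_k=0$, Corollary \ref{cor:res} gives $v_{k+1}-v_k\le-s_k^2/R$. As $F_k$ is an integer, in both cases
\begin{equation}\label{eq:drop}
\frac{v_{k+1}-v_k}{s_k^2}\le\frac{(R+1)F_k-1}{R}.
\end{equation}

Let $\Psi_k=v_k/s_k^2+\frac M2\ln s_k$. With $u=s_{k+1}/s_k\in(0,1]$,
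\[
\Psi_{k+1}-\Psi_k=\frac{v_{k+1}}{s_{k+1}^2}(1-u^2)+\frac M2\ln u+\frac{v_{k+1}-v_k}{s_k^2}.
\]
The first two terms have a nonpositive sum, because $v_{k+1}/s_{k+1}^2\le M/4$ and $1-u^2\le-2\ln u$. Summing over $k$ and using \eqref{eq:drop}, we find
\[
\frac{K-(R+1)F}{R}\le\Psi_0-\Psi_K<\frac M4+\frac M2\ln\frac1\epsilon\le\frac M2\ln\frac2\epsilon.
\]
This contradicts the assumption on $K$.
\end{IEEEproof}

Theorem \ref{thm:main}(a) is the case $F=0$ and $K=\lceil\frac12RM\ln(2/\epsilon)\rceil$.

\section{Proof of the upper bound in Theorem \ref{thm:sharp}}\label{sec:sharp}

We return to a single window and a fixed $\dd$. In a fixed graph, a set with few outgoing edges cannot contain a node whose degree is much larger than the size of the set. Over a window this is less clear. Outside nodes could acquire values close to those in the set, a few at a time, and only later serve as neighbors. The following lemma limits this effect, whatever the length of the window.

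\begin{lemma}\label{lem:size}
If $i\in U$, then $d_i\le|U|+700\,W(U)^4$.
\end{lemma}

\begin{IEEEproof}
We may assume that $U$ is a proper subset, so that $w=W(U)\ge1$. Start from $\one_U$. For $0\le t\le B$, all values lie in $[0,1]$, and conservation of $\dd^Tx(t)$ gives
\[
\sum_jd_jx_j(t)(1-x_j(t))=V(x(0))-V(x(t))\le w.
\]
A node with value in $[1/3,2/3]$ contributes at least $4/9$ to this sum, so there are at most $9w/4$ such nodes. Their values divide $[1/3,2/3]$ into at most $13w/4$ pieces. Hence, at each time, some interval $[\alpha,\alpha+\gamma]\subseteq[1/3,2/3]$ with $\gamma=1/(10w)$ has no value in its interior.

We divide the window into phases. At the start of a phase, choose such an interval, and let $Y$ be the set of nodes with values at least $\alpha+\gamma$. In the first phase, $Y=U$. The phase ends with the first step in which an edge leaves $Y$, or with the end of the window. Up to and including the time of that step, values in $Y$ are at least $\alpha+\gamma$ and all others are at most $\alpha$. In particular, $Y$ contains every node with value above $2/3$.

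Suppose that in this last step $m\ge1$ nodes outside $Y$ have a neighbor in $Y$. Each of them has $r_j\ge\gamma$. By \eqref{eq:range}, the numbers $m$ of all phases sum to at most $2w/\gamma^2=200w^3$. A member of the next set $Y'$ either belongs to $Y$, or is one of these $m$ nodes, or has its value in $[1/3,2/3]$. Thus
\[
|Y'|\le|Y|+m+\tfrac94w\le|Y|+\tfrac{13}4wm.
\]
It follows that at no time do more than $|U|+650w^4$ nodes have values above $2/3$.

When $i$ is first active, its value is still $1$. Each of its neighbors with value at most $2/3$ then has $r_j\ge1/3$, so by \eqref{eq:range} there are at most $18w$ such neighbors. Therefore $d_i\le|U|+650w^4+18w$.
\end{IEEEproof}

We can now separate the nodes that create bottlenecks from those that carry most of the weight in $V$.

\begin{lemma}\label{lem:poincare}
There is an absolute constant $C_1>0$ such that, if $d_{\max}\le D\le n$, then for every $x$,
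\[
V(x)\le\tfrac12(1+C_1D^{-1/9})\,\tau E(x).
\]
\end{lemma}

\begin{IEEEproof}
Let $w=D^{2/9}$ and $L=700(2w)^4$. Call cut $l$, $1\le l<n$, \emph{weak} if $W_l\le w$. The weak cuts divide the nodes into segments. By \eqref{eq:cuts} and Lemma \ref{lem:size}, every node in a segment of size $s$ has $d_i\le\min\{D,s+L\}$. Call a node an \emph{end node} if it is first or last in its segment, and an \emph{inner node} otherwise. Let $\nu$ be the total number of end nodes.

Put $f(a)=a\min\{a,D\}$. A segment with $s$ nodes, $\sigma$ of them inner, has $s\le\sigma+2$. Its degree sum is therefore at most
\[
s\big(\min\{\sigma,D\}+L+2\big)\le f(\sigma)+s(L+4).
\]

Fix a weak cut $l$, with $a$ inner nodes to its left and $b$ to its right, so that $\nu=n-a-b$. The function $f$ is superadditive. Hence the degree sums $u$ and $v$ of the two sides satisfy
\[
u\le f(a)+l(L+4),\qquad v\le f(b)+(n-l)(L+4).
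\]
Now $V(\one_{U_l})=uv/(u+v)$. This expression, taken to be zero at the origin, is nondecreasing and $1$-Lipschitz in each variable, and is at most $\frac12\sqrt{uv}$. Since $\ln f$ is concave,
\[
V(\one_{U_l})\le\tfrac12\sqrt{f(a)f(b)}+n(L+4)\le\tfrac12f\Big(\frac{a+b}2\Big)+n(L+4).
\]
Multiplying by $\nu$ and using \eqref{eq:tau}, we get
\begin{equation}\label{eq:weak}
\nu\,V(\one_{U_l})\le\tau+n^2(L+4)\qquad\text{for every weak cut }l.
\end{equation}
For the other cuts we use only $V(\one_{U_l})\le nD/4$.

Both nodes next to a weak cut are end nodes. By Lemma \ref{lem:gaps}, \eqref{eq:cuts}, and the Cauchy--Schwarz inequality,
\[
\sum_{l\text{ weak}}g_l\le\frac12\sum_{i\text{ end}}(g_{i-1}+g_i)\le\sqrt{\frac{\nu E(x)}2},\qquad\sum_{l\text{ not weak}}g_l\le\sqrt{\frac{nE(x)}w}.
\]
Finally, $x=x_n\one-\sum_lg_l\one_{U_l}$, and $\sqrt V$ is a seminorm that vanishes on the all-ones vector $\one$. Together with \eqref{eq:weak}, this gives
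\[
\sqrt{V(x)}\le\sum_lg_l\sqrt{V(\one_{U_l})}\le\sqrt{\frac{E(x)}2}\left(\sqrt{\tau+n^2(L+4)}+\sqrt{\frac{n^2D}{2w}}\right).
\]
As $n^2D\le54\tau$ and $L=O(D^{8/9})$, the expression in parentheses is at most $\sqrt\tau\,(1+O(D^{-1/9}))$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem \ref{thm:sharp}]
Let $\theta=\frac12(1+C_1D^{-1/9})\tau$, so that $\theta\ge n^2D/108$, and suppose that $S(x(0))=1$. By Lemma \ref{lem:poincare}, after $k_1$ windows we have $V\le\frac14nD\,e^{-k_1/\theta}$. Run $k_2=\lceil\theta\rceil$ further windows, and let $s$ be the final spread. By Corollary \ref{cor:res}, each of these windows lowers $V$ by at least $2s^2/n$. Hence
\[
s^2\le\frac{n^2D}{8\theta}e^{-k_1/\theta}\le13.5\,e^{-k_1/\theta}.
\]
The choice $k_1=\lceil\theta\ln(13.5/\epsilon^2)\rceil$ gives $s\le\epsilon$. Since $13.5e<49$, we have $k_1+k_2\le2+2\theta\ln(7/\epsilon)$. The additive $2$ is absorbed by enlarging $C$, because $\tau\ge D^3/54$.
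\end{IEEEproof}

\section{Markov chain interpretation}\label{sec:markov}

As explained in \cite{OT13}, consensus bounds can be read as mixing bounds by reversing time. Let $X_t$ be the random walk that moves at time $t$ from node $i$ to a uniformly chosen element of $N_i(t)$.

\begin{corollary}
For a $B$-connected sequence of admissible graphs and any starting node, the law of $X_t$ is within total variation distance $\epsilon$ of $\dd/M$ for all $t\ge B\lceil T(\dd,B,\epsilon)/B\rceil$.
\end{corollary}

\begin{IEEEproof}
Let $K=\lceil T(\dd,B,\epsilon)/B\rceil$. For any set $U$, the probabilities $\Pr(X_{KB}\in U\mid X_0=i)$ are the entries of $A(0)\cdots A(KB-1)\one_U$. This vector results from running \eqref{eq:update} on the first $KB$ graphs in reverse order, and the reversed windows still have connected unions. Its spread is thus at most $\epsilon$, while its $\dd$-weighted average is $\sum_{i\in U}d_i/M$. Later steps preserve $\dd/M$, so they cannot increase the distance.
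\end{IEEEproof}

In particular, the walk mixes in time $O(MHB)$, even if none of the graphs is connected and holding probabilities are as small as $1/d_i$.

\section{Slowly converging sequences}\label{sec:lower}

Both lower bounds come from the following form of the standard Rayleigh quotient argument.

\begin{lemma}\label{lem:slow}
Let $G_1,\ldots,G_m,G_*$, with $m\ge0$, be admissible graphs with a connected union. Let $z$ be a nonconstant vector that is constant on every component of each of $G_1,\ldots,G_m$, and put
\[
\theta=V(z)\Big/\sum_{\{i,j\}\in G_*}(z_i-z_j)^2.
\]
If $B\ge2m+1$ and $\epsilon\le1/2$, then $T(\dd,B,\epsilon)\ge(\theta-3)B\ln(1/\epsilon)$.
\end{lemma}

\begin{IEEEproof}
We may assume that $\theta>3$ and $\langle z,\one\rangle=0$. In every window use $G_1,\ldots,G_m,G_*,G_m,\ldots,G_1$, followed by graphs with no active node. The product $P$ over a window is self-adjoint. Let $A_*$ be the matrix of $G_*$. The other matrices fix $z$, so
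\[
\langle z,Pz\rangle=\langle z,A_*z\rangle=\langle z,z\rangle-\sum_{\{i,j\}\in G_*}(z_i-z_j)^2=(1-1/\theta)\langle z,z\rangle.
\]
Thus $P$ has an eigenvector orthogonal to $\one$ with eigenvalue at least $1-1/\theta\ge e^{-1/(\theta-1)}$. Starting from it, at least $(\theta-1)\ln(1/\epsilon)$ windows are needed to shrink the spread by the factor $\epsilon$. Hence $T(\dd,B,\epsilon)/B\ge(\theta-1)\ln(1/\epsilon)-1$, and the claim follows from $1\le2\ln(1/\epsilon)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem \ref{thm:sharp}]
By enlarging $C$ we may assume that $D\ge20$. Let $a$ be the integer part of the maximizer in \eqref{eq:tau}. Put $\mu=\min\{a,D\}\ge D/4-1$ and $b=\lfloor\mu/2\rfloor-1\ge1$. Place $a$ nodes on a circle and join each to the $b$ nearest nodes on either side. Counting self-loops, this graph has degree $2b+1\in[\mu-2,D-1]$.

Form $G_*$ by joining two copies of it with a path through the remaining $n-2a$ nodes, and let $\dd$ be the degree vector of $G_*$. Then $d_{\max}\le D$. Let $z$ equal $1$ on one copy and $-1$ on the other, and interpolate linearly along the path. Lemma \ref{lem:slow} applies with $m=0$ and
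\[
\theta\ge\frac{2a(\mu-2)}{4/(n-2a+1)}\ge(1-O(1/D))\,\tau.
\]
Since $\tau\ge D^3/54$, the same estimate holds for $\theta-3$.
\end{IEEEproof}

For Theorem \ref{thm:main}(b), we must build graphs with prescribed degrees. Write $e_i=d_i-1\ge1$, and call node $i$ \emph{odd} if $e_i$ is odd. For $\delta=1,2,4,\ldots$, \emph{class $\delta$} consists of the nodes with $\delta\le e_i<2\delta$. A nonempty set $U$ is a \emph{block} if $|U|\ge32\max_{i\in U}e_i$ and the number of its odd nodes is not exactly one.

We use the Erd\H{o}s--Gallai theorem \cite{EG60}. It states that nonnegative integers $y_1\ge\cdots\ge y_N$ with even sum are the degrees of a simple loopless graph if and only if
\begin{equation}\label{eq:EG}
\sum_{j\le k}y_j\le k(k-1)+\sum_{j>k}\min\{y_j,k\}\qquad(1\le k\le N).
\end{equation}

\begin{lemma}\label{lem:block}
Any two nodes $u,v$ of a block $U$ lie in the same component of some admissible graph whose active nodes all belong to $U$.
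\end{lemma}

\begin{IEEEproof}
Let $\Delta=\max_{i\in U}e_i$. Call class $\delta$ \emph{rich} if it has at least $11\delta$ members in $U$. The other classes have fewer than $22\Delta$ members in $U$ altogether, so a rich class exists. From now on, let $\delta$ be the largest rich class.

Let $Z$ consist of $u$, $v$, and the nodes of $U$ in rich classes. If $\sum_{i\in Z}e_i$ is odd, then $U$ has an odd node other than $u$ and $v$, for otherwise it would have exactly one odd node. In that case, add this node to $Z$ or remove it from $Z$, making the sum even. Now $|Z|\ge9\Delta$, at least $10\delta$ nodes of $Z$ have $e_i\ge\delta$, and at most three have $e_i\ge2\delta$.

We check \eqref{eq:EG} for the numbers $e_i$, $i\in Z$. Its left side is at most $3\Delta+k(2\delta-1)$. If $k>2\delta$, its right side is at least $k(k-2)+|Z|$, which suffices. If $k\le2\delta$, the sum on the right is at least $|Z|-k\ge6\Delta$, and also at least $(10\delta-k)\min\{\delta,k\}\ge4\delta k$. It is therefore at least $3\Delta+2\delta k$, which again suffices.

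So there is an admissible graph with active set $Z$. If $u$ and $v$ lie in different components, choose edges $\{u,u'\}$ and $\{v,v'\}$ that are not loops, and replace them with $\{u,v\}$ and $\{u',v'\}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(b)]
Take $c=10^{-5}$. The hypothesis $2\le d_{\max}\le cn/\ln n$ implies that $n\ge10^5$, $d_{\max}\le cn$, and $H\ge(\ln n)/c$. We will arrange the nodes in a ring of order $H$ blocks, two of which have degree sums of order $M$.

Group the nodes by class and parity. There are at most $2(1+\log_2n)$ groups. From a group of $N$ nodes in class $\delta$, take $2\lfloor N/(256\delta)\rfloor$ disjoint sets of $64\delta$ nodes each, using the nodes of smallest degree. These sets are blocks, which we call small. If their total number is $2p$, then
\[
p\ge\frac H{256}-2(1+\log_2n)\ge\frac H{512}.
\]

The small blocks use at most half of the nodes, and at most half of the degree sum, of each group. Since $\dd$ is feasible, the total number of odd nodes is not one, as a lone odd node could never be active. The number of odd nodes that remain is not one either, because either none was taken or at least $64$ remain.

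List the remaining nodes by degree, and assign them alternately to sets $X_+$ and $X_-$. If one of these sets has exactly one odd node, move that node to the other set. Each set now has at least $n/4-2\ge32d_{\max}$ nodes, and so is a block. Each has degree sum at least $M/4-2d_{\max}\ge M/5$.

Place the blocks on a ring in the following order: $X_+$, then $p$ small blocks, then $X_-$, then the other $p$ small blocks. By Lemma \ref{lem:block}, there are admissible graphs $G_1,\ldots,G_m$, with $m<n$, whose union connects each block and has no edge between blocks.

To build $G_*$, superimpose one graph from Lemma \ref{lem:block} for each block. Delete a non-loop edge $\{u_j,v_j\}$ in the $j$th block, for every $j$, and insert the edges $\{v_j,u_{j+1}\}$ around the ring. Degrees are unchanged, so $G_*$ is admissible, and its union with $G_1,\ldots,G_m$ is connected.

Let $z$ be constant on blocks, equal to $\pm1$ on $X_\pm$, and changing by $2/(p+1)$ in absolute value between consecutive blocks. Then $V(z)\ge2M/5$ and $\sum_{\{i,j\}\in G_*}(z_i-z_j)^2=8/(p+1)$. Since $B\ge2n$, Lemma \ref{lem:slow} applies with $\theta\ge M(p+1)/20\ge6$. Finally, $\theta-3\ge\theta/2\ge MH/20480\ge cMH$.
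\end{IEEEproof}

\end{document}
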